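# MASS PRODUCTION OF HIGH-DIMENSIONAL MAPS BY ONE SMOOTH HIDDEN LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A net with one hidden layer can evaluate a map at $m$ unrelated inputs with far fewer than $m$ times the nodes needed for one input. We prove this for smooth nonpolynomial activations of polynomial growth, unrestricted weights, Gaussian inputs, and maps $\mathbb R^n\to\mathbb R^n$ whose components have mean square gradient at most 1. If the permitted mean square error lies strictly between $1/(D+1)$ and $1/D$, with $D\ge2$ an integer, the worst-case width for one copy has order $n^D$. For $m$ copies it is $O(m^{1/D}n^D)$ once $n$ is large in terms of $m$. For $m\ge n$ it is $O(mn^{D-\kappa})$, with $\kappa>0$. The same savings hold on the cube for almost every individual polynomial map $\mathbb R^n\to\mathbb R^n$ of degree $D$, approximated to arbitrary accuracy. The underlying identities are exact. They show that Strassen's direct sum conjecture fails, by a power of $n$, for $n$ copies of almost every large $n\times n\times n$ tensor.

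&nbsp;

This paper asks how much the outputs of a net gain by sharing a hidden layer. Carroll and Dickinson [1], having constructed single-output nets from the Radon transform, handle several outputs by running separate nets side by side. They remark that a fully connected net can be much smaller, because outputs may reuse intermediate results, but do not say when or by how much. The familiar source of such gains is a feature common to the outputs, as in the recent description-length bounds of Dittrich, Potocki and Grohs [2].

We study the case in which there appears to be nothing to reuse. One map $f:\mathbb R^n\to\mathbb R^c$ is to be evaluated at $m$ independent inputs,

$$f^{\oplus m}(x^1,\dots,x^m)=\big(f(x^1),\dots,f(x^m)\big),$$

by a net with $N$ hidden nodes and linear outputs,

$$O(x)=\sum_{\nu=1}^N a_\nu\,\sigma(w_\nu\cdot x+b_\nu),\qquad w_\nu\in\mathbb R^{mn},\quad a_\nu\in\mathbb R^{mc}.$$

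No copy carries information about another, so one expects $m$ copies to cost about $m$ times as much as one. This expectation is wrong. For almost every polynomial map of degree $D\ge2$, with $c\le n$ and $c$ large in terms of $m$, the factor is at most $C_Dm^{1/D}$. For $c=n$ and $m\ge n$, the cost per copy falls by a power of the dimension. Both statements persist at a fixed mean square error for the hardest maps in a Sobolev class. The logistic sigmoid, tanh, softplus and GELU are all admissible activations.

For Boolean circuits of unrestricted depth, savings of this kind are known as mass production and go back to Uhlig [3]. For one hidden layer, the algebraic form of the question is Strassen's conjecture [4] that tensor rank is additive under direct sums. Indeed, the rank of a bilinear map is the width of the smallest hidden layer of bilinear product nodes that computes it. Schönhage [5] showed that the limiting notion, border rank, can fail to be additive by a factor approaching 2. Shitov [6] disproved the conjecture itself with specially constructed tensors. We know of no earlier example with an unbounded ratio, or with identical generic summands. Here almost every $n\times n\times n$ tensor is shown to satisfy

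$$\operatorname{rank}(T^{\oplus m})\le(6\sqrt m+o(1))\operatorname{rank}(T)\qquad(m\text{ fixed},\ n\to\infty).$$

The derivation joins two known ideas. The first is due to Brockett and Dobkin [7] and was strengthened by Coppersmith [8]. When linear operations are free, as they are in the weights of a net, a large matrix can be multiplied by several vectors at almost the cost of multiplying it by one. This does not help immediately. Writing a quadratic map as $f(x)=V(x)x$, we see that each copy has its own matrix $V(x^p)$.

The second idea removes this obstacle. We add together rows belonging to different copies, so that one row serves many of them. The addition produces interference, but each interfering term involves two inputs and can be recomputed starting from the other one. The rows can be arranged so that a short list of extra rows cancels all the interference. The arrangement needed is the coded caching scheme of Maddah-Ali and Niesen [9].

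Theorem 1 of the appendix gives a short proof of the known fact about matrix products. Theorem 2 supplies two arrangements of rows. One extends the caching scheme to degree $D$. The other has polynomial size and adapts the induced matchings of Alon, Moitra and Sudakov [10], whose relevance to caching was observed in [11]. Theorem 3 combines these into exact identities, and Theorem 4 draws the consequences for tensor rank. Theorems 5 and 6 convert the identities into nets and prove the lower bounds for a single copy.

As an example, take bilinear outputs $x^{\mathsf T}T_Ay$ with $x,y\in\mathbb R^n$, to be evaluated at $m$ pairs $(x^r,y^r)$. Label the outputs by the $j$-element subsets $A$ of $\{1,\dots,m\}$. The obvious method forms $m$ vectors $T_Ay^r$ for each label. Form instead

$$v_B=\sum_{p\in B}T_{B\setminus p}^{\mathsf T}\,x^p\quad(|B|=j+1),\qquad w_{A,r}=T_Ay^r\quad(r\in A).$$

If $r\in A$, the required output is $x^r\cdot w_{A,r}$. If $r\notin A$, put $B=A\cup\{r\}$. Then

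$$(x^r)^{\mathsf T}T_Ay^r=v_B\cdot y^r-\sum_{p\in A}x^p\cdot w_{B\setminus p,\,r},\tag{1}$$

and every vector on the right is available, because $r\in B\setminus p$. The number of vectors per label is

$$j+\frac{m-j}{j+1}\le2\sqrt m\qquad\text{for }j=\lfloor\sqrt m\rfloor.\tag{2}$$

For 99 copies it is 18. It remains to multiply the matrix of all the $v$'s by $y^1,\dots,y^m$, and the matrix of all the $w$'s by $x^1,\dots,x^m$. When these matrices are large, that takes $1+o(1)$ product nodes per entry.

Separate nets for independent copies of a task can therefore be wasteful by a polynomial factor. The result is asymptotic: the required dimensions are large, and our exponent $\kappa$ is small. The method needs copies of the same map, and it needs many outputs per copy unless the copies are summed. It does not cover ReLU or threshold nodes. We show that the exponent $1/D$ is optimal for arrangements of the kind used here. Whether it is optimal for all nets remains open.

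## Appendix

### SHARING PRODUCTS AMONG INDEPENDENT INPUTS

In Theorems 1 to 4 the scalars may be real or complex. Superscripts on input vectors label copies. A *form* is a homogeneous polynomial, and "almost every" refers to Lebesgue measure on the coefficients. We use the standard fact that the image of a polynomial map into a space of larger dimension lies in a proper algebraic subset. The closure of that image therefore has measure zero.

We begin with the product of a matrix and several vectors. The statement is known [7, 8]. The proof, in the spirit of Hopcroft and Kerr [12], is included for completeness.

**THEOREM 1**

For every $\delta>0$ there are integers $I_0,J_0\ge2$ with the following property. Let $m\le2^\ell$, $I=I_0^\ell$ and $J=J_0^\ell$. Let $V$ be a $J\times I$ matrix of variables, and let $x=(x^1,\dots,x^m)$ consist of vectors of $I$ variables each. Then all entries of $Vx^1,\dots,Vx^m$ lie in the span of at most $(1+\delta)^\ell IJ$ products $\alpha_\nu(V)\beta_\nu(x)$ of linear forms.

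**PROOF**

First let $\ell=1$ and $m=2$. Choose integers $j\ge2/\delta$ and $I_0\ge\max(8j/\delta,\,j+1)$. Label the rows of $V$ by the $j$-element subsets $A$ of $\{1,\dots,I_0\}$, so that $J_0=\binom{I_0}{j}$. Introduce auxiliary variables $o_A^1,o_A^2$. We shall span all the forms

$$Q_{iA}=x_i^1o_A^1+x_i^2o_A^2$$

by few products of a linear form in $x$ and a linear form in $o$.

Take the $4jJ_0$ products $x_i^po_A^q$ with $i\in A$, and call them *basic*. For each set $B$ of size $j+1$, take also

$$\Pi_B=\Big(\sum_{i\in B}x_i^1\Big)\Big(\sum_{i\in B}o^1_{B\setminus i}\Big).$$

Finally, for each $i\in B$, take the product $\Pi_{B,i}$ obtained from $\Pi_B$ by replacing $x_i^1$ with $x_i^2$ and $o^1_{B\setminus i}$ with $-o^2_{B\setminus i}$.

In these products, a term pairing $i'$ with $B\setminus i''$ is basic whenever $i'\ne i''$. Hence $\Pi_B-\Pi_{B,i}$ equals $Q_{i,B\setminus i}$ modulo basic products, and every $Q_{iA}$ is spanned. The number of products is

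$$4jJ_0+(j+2)\,J_0\,\frac{I_0-j}{j+1}\le\Big(\frac{4j}{I_0}+1+\frac1{j+1}\Big)I_0J_0\le(1+\delta)I_0J_0.$$

Call them $\beta_\nu(x)\gamma_\nu(o)$. Multiplying $Q_{iA}$ by $V_{Ai}$ and summing gives

$$\sum_{A,i,q}V_{Ai}\,x_i^q\,o_A^q=\sum_\nu\alpha_\nu(V)\beta_\nu(x)\gamma_\nu(o)$$

for suitable linear forms $\alpha_\nu$.

The $\ell$-th Kronecker power of the tensor on the left is the same tensor with index ranges $J_0^\ell,I_0^\ell,2^\ell$. It therefore has such an expansion with at most $(1+\delta)^\ell IJ$ terms. Compare coefficients of the variables $o$, and set any surplus vectors $x^q$ to zero. ■

Next we describe which rows are to be added together. Let $t_1,\dots,t_m$ be commuting indeterminates, one for each copy. Consider the free module over the polynomials in $t$ with $s$ basis elements $e_a$. A *row* is an element

$$\rho=\sum_{p,a}\lambda_{pa}\,t_pe_a$$

with scalar coefficients. A *code of degree $D$* is a set of rows generating a submodule that contains $t_r^De_a$ for every $r$ and $a$. Its *size* is $s$, and its *rate* is the number of rows divided by $s$. Taking every $t_pe_a$ as a row gives rate $m$, which corresponds to separate nets.

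**THEOREM 2**

Let $D\ge2$.

(a) For every $m$ there is a code of degree $D$ and rate at most $3m^{1/D}$.

(b) For $m=2^\ell$ there is a code of degree $D$, size $m$, and rate at most $3m^{0.999}$.

**PROOF**

(a) Put $j=\lfloor m^{1-1/D}\rfloor$. Let $a$ range over the vectors of $m$ nonnegative integers with sum $j$, and write $\mathbf 1_p$ for the $p$-th unit vector. Take the rows

$$t_re_a\quad(a_r\ge D-1),\qquad\qquad \rho_b=\sum_{p:\ b_p\ge1}t_p\,e_{b-\mathbf 1_p}\quad(|b|=j+1).$$

We claim that $t_r^ke_a$ lies in the submodule whenever $k\ge1$ and $a_r+k\ge D$. For $k=1$ it is a row. For $k>1$, put $b=a+\mathbf 1_r$ and write

$$t_r^ke_a=t_r^{k-1}\rho_b-\sum_{p\ne r,\ b_p\ge1}t_p\,t_r^{k-1}e_{b-\mathbf 1_p}.$$

Each index $b-\mathbf 1_p$ in the sum has $r$-th coordinate $a_r+1$, so induction on $k$ proves the claim. Taking $k=D$ shows that the rows form a code.

Let $M_i=\binom{m+i-1}{i}$ be the number of monomials of degree $i$ in $t$, with $M_i=0$ for $i<0$. Then

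$$M_{i-1}/M_i=i/(m+i-1)\le i/m\qquad(i\ge1).\tag{3}$$

The rate is at most

$$\frac{mM_{j-D+1}+M_{j+1}}{M_j}\le m\Big(\frac jm\Big)^{D-1}+1+\frac m{j+1}\le3m^{1/D}.$$

(b) A code of degree 2 is a code of every higher degree, so let $D=2$. Label both the copies $p$ and the basis elements $a$ by $\{0,1\}^\ell$, with the Hamming distance. Call the pair $(p,a)$ *exceptional* if

$$|\operatorname{dist}(p,a)-\ell/2|>\ell/40.$$

By Hoeffding's inequality, the exceptional pairs form a fraction at most $2e^{-\ell/800}$ of all pairs.

A Hamming ball of radius $\ell/20$ has at most $2^{0.29\ell}$ points, since the binary entropy of $1/20$ is less than $0.29$. We may therefore color the copies greedily with at most $2^{0.29\ell}$ colors, so that distinct copies of one color are more than $\ell/20$ apart.

Take a row $t_pe_a$ for each exceptional pair. For each $z\in\{0,1,2\}^\ell$ and each color, take the row $\sum t_pe_a$, summed over the nonexceptional pairs with $p+a=z$ and with $p$ of that color. The rate is at most

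$$2me^{-\ell/800}+(3/2)^\ell\,2^{0.29\ell}\le3m^{0.999}.$$

If $(r,a)$ is exceptional, then $t_r^2e_a$ is a multiple of a row. Otherwise, let $\rho$ be the row of the second kind containing $(r,a)$, and let $(p,a')$ be another pair in $\rho$. Then $p\ne r$. In the coordinates where $z\ne1$, the four words $r,a,p,a'$ agree. In those where $z=1$, the word $a$ is the complement of $r$, and $a'$ is the complement of $p$. Consequently

$$\operatorname{dist}(r,a')=\operatorname{dist}(r,a)-\operatorname{dist}(r,p)<\ell/2-\ell/40.$$

So $t_re_{a'}$ is a row. Summing over the other pairs in $\rho$, we find that

$$t_r^2e_a=t_r\rho-\sum_{(p,a')}t_p\,(t_re_{a'})$$

lies in the submodule. ■

No code improves the exponent in (a). For a code of size $s$ and rate $K$, the part of the submodule of degree $j$ has dimension at most $KsM_{j-1}$. It contains $\mu e_a$ for every monomial $\mu$ of degree $j$ divisible by some $t_r^D$. Inclusion and exclusion give

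$$KM_{j-1}\ge mM_{j-D}-\binom m2M_{j-2D}.$$

For $j=\lfloor m^{1-1/D}\rfloor$, relation (3) shows that the right side is at least $mM_{j-D}/2$. It also gives $M_{j-D}/M_{j-1}\sim m^{-(D-1)/D}$ as $m\to\infty$. Thus $K\ge(\frac12-o(1))m^{1/D}$.

We now apply the codes to polynomials. Let $f$ consist of $c$ forms of degree $D$ in $n$ variables. Write $P(f)$ for the least number of products of $D$ linear forms whose span contains every component of $f$. Each component is a sum of at most $n^{D-1}$ terms of the type (monomial) $\times$ (linear form), so $P(f)\le cn^{D-1}$.

**THEOREM 3**

Let $D\ge2$, and let $f$ be as above.

(a) For fixed $m$, as $\min(c,n)\to\infty$, uniformly in $f$,

$$P(f^{\oplus m})\le(3m^{1/D}+o(1))\,cn^{D-1}.$$

(b) There are $C$ and $\kappa\in(0,1)$, depending only on $D$, such that $P(f^{\oplus m})\le Cmn^{D-\kappa}$ whenever $c=n\le m$.

**PROOF**

Take a code of degree $D$, size $s$ and rate $K$, and take $\delta,\ell,I,J$ as in Theorem 1. We first show that

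$$P(f^{\oplus m})\le(1+\delta)^{\ell(D-1)}\,\big(K(c+s)+J^{D-1}\big)\,(n+I)^{D-1}.\tag{4}$$

Divide the outputs of $f$ into $\lceil c/s\rceil$ batches of size $s$, padding with zeros. Within a batch write $f_a(x)=T_a(x,\dots,x)$, with $T_a$ symmetric and $D$-linear. By this symmetry, the rule

$$t_{p_1}\cdots t_{p_D}\,e_a\ \longmapsto\ T_a(x^{p_1},\dots,x^{p_D})$$

defines a linear map on the part of the free module of degree $D$. It sends $t_r^De_a$ to $f_a(x^r)$.

To a row $\rho=\sum\lambda_{pa}t_pe_a$, attach the array $v_{\rho,i}$, $i=(i_2,\dots,i_D)$, of coefficients of the $(D-1)$-linear form

$$\sum_{p,a}\lambda_{pa}\,T_a(x^p,\cdot,\dots,\cdot).$$

Each $v_{\rho,i}$ is a linear form in the inputs. The image of $t_{q_2}\cdots t_{q_D}\rho$ is

$$\sum_i v_{\rho,i}\,x^{q_2}_{i_2}\cdots x^{q_D}_{i_D}.\tag{5}$$

By the definition of a code and homogeneity, every output of $f^{\oplus m}$ is a linear combination of the expressions (5). All the batches together contribute at most $K(c+s)$ rows.

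Pad with zeros so that the number of rows is a multiple of $J^{D-1}$ and $n$ is a multiple of $I$. Cut the array $v$ into blocks having $J^{D-1}$ rows and $I$ values of each index $i_k$. Within one block, label the rows by $b=(b_2,\dots,b_D)\in\{1,\dots,J\}^{D-1}$.

For each $k=2,\dots,D$, apply Theorem 1 to the $I$ input coordinates over which $i_k$ ranges. Comparing coefficients of the matrix entry with indices $(b'_k,i_k)$ gives identities

$$\mathbf 1[b_k=b_k']\;x^{q_k}_{i_k}=\sum_{\nu=1}^R\gamma_\nu^{b_kq_k}\,\alpha_\nu^{b'_ki_k}\,\beta_{k,\nu}(x),\qquad R\le(1+\delta)^\ell IJ,$$

where the $\alpha$'s and $\gamma$'s are scalars and the $\beta$'s are linear forms. Multiply these $D-1$ identities together, multiply by $v_{b',i}$, and sum over $b'$ and $i$. The contribution of the block to (5) becomes

$$\sum_{\nu_2,\dots,\nu_D}\Big(\prod_k\gamma_{\nu_k}^{b_kq_k}\Big)\Big(\sum_{b',i}v_{b',i}\prod_k\alpha_{\nu_k}^{b'_ki_k}\Big)\prod_k\beta_{k,\nu_k}(x).$$

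The first factor is a scalar. What follows it is a product of $D$ linear forms that depends on neither $b$ nor $q$. A block has $(IJ)^{D-1}$ entries and thus uses at most $R^{D-1}$ products. Summing over the blocks proves (4).

For (a), use Theorem 2(a) with $\ell=\lceil\log_2m\rceil$. Let $c$ and $n$ tend to infinity in (4), and then let $\delta\to0$.

For (b), fix $\delta$ with $(1+\delta)^{D-1}\le2^{0.0005}$, and put $L=\max(I_0,J_0^{D-1})$. Let $\ell=\lfloor\log_Ln\rfloor$ and $m_0=2^\ell$. Use Theorem 2(b) for $m_0$ copies. The numbers $s$, $I$ and $J^{D-1}$ are then at most $n$, and (4) gives

$$P(f^{\oplus m_0})\le C\,m_0^{0.9995}\,n^D.$$

Since $m\ge n\ge m_0$, the $m$ copies can be covered by at most $2m/m_0$ groups of $m_0$. Also $m_0\ge\frac12n^{1/\log_2L}$. This proves (b) with $\kappa=0.0005/\log_2L$. ■

Before passing to nets, we record the algebraic consequences. View an $n\times n\times n$ tensor $T$ as a bilinear map with $n$ outputs. Its *rank* is the least number of products (linear form in $x$) $\times$ (linear form in $y$) that span those outputs. The *Waring rank* of a form is the least number of powers of linear forms that span it.

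**THEOREM 4**

(a) Every $n\times n\times n$ tensor satisfies

$$\operatorname{rank}(T^{\oplus m})\le(2\sqrt m+o(1))\,n^2\qquad(m\text{ fixed},\ n\to\infty),$$

and $\operatorname{rank}(T^{\oplus m})\le Cmn^{2-\kappa}$ for $m\ge n$. Here $C$ and $\kappa>0$ are absolute constants. Almost every such tensor has rank at least $n^2/3$.

(b) Let $g$ be a form of degree $D+1\ge3$ in $n$ variables. The Waring rank of $g(x^1)+\dots+g(x^m)$ is at most $Cm^{1/D}n^D$ for $n\ge n_0(D,m)$, and at most $Cmn^{D-\kappa}$ for $m\ge n$. Here $C$ and $\kappa>0$ depend only on $D$. Almost every $g$ has Waring rank at least $n^D/(D+1)!$.

**PROOF**

(a) Put $j=\lfloor\sqrt m\rfloor$ and divide the outputs into batches of size $s=\binom mj$. Apply (1) to each batch. Stack the vectors $v$ as the rows of one matrix and the vectors $w$ as the rows of another. By (2), these matrices have at most $2\sqrt m\,(n+s)$ rows in total.

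Pad them, cut them into $J\times I$ blocks, and apply Theorem 1 with $\ell=\lceil\log_2m\rceil$. Each resulting product has one factor linear in the $x$'s and one linear in the $y$'s. Their number is at most

$$(1+\delta)^\ell\,\big(2\sqrt m\,(n+s)+2J\big)\,(n+I).$$

Letting $n\to\infty$ and then $\delta\to0$ gives the first bound.

For the second, regard $T$ as a quadratic map in $2n$ variables, padded to $2n$ outputs. Apply Theorem 3(b) to $2m$ copies, and set the last $m$ inputs to zero. Now keep only the terms bilinear in $x$ and $y$. Each product of two linear forms contributes at most two products of the required type.

The tensors of rank at most $N$ form a polynomial image of a space of dimension $3nN$. They have measure zero if $3nN<n^3$.

(b) Write $g(x)=\sum_kx_kf_k(x)$, with each $f_k$ of degree $D$. By Theorem 3, there are products $\Pi_\nu$, in the number stated there, with $f_k(x^p)=\sum_\nu\lambda_{\nu pk}\Pi_\nu$. Hence

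$$\sum_pg(x^p)=\sum_\nu\Pi_\nu\cdot\sum_{p,k}\lambda_{\nu pk}\,x_k^p.$$

By polarization, each term is a combination of at most $2^{D+1}$ powers of linear forms. For the lower bound, the forms of Waring rank at most $N$ lie in finitely many polynomial images of a space of dimension $nN$. The space of all forms has dimension at least $n^{D+1}/(D+1)!$. ■

From now on, the activation $\sigma:\mathbb R\to\mathbb R$ is continuous and has at most polynomial growth. On some open interval it is assumed to be $\mathcal C^\infty$ and not a polynomial of degree less than $D$. Constants and thresholds below do not depend on $\sigma$, except in (6).

Products are obtained from such nodes by the usual finite differences [13]. For each $d\le D$, choose $b$ in that interval with $\sigma^{(d)}(b)\ne0$. For linear forms $L_1,\dots,L_d$ and $0<\eta\le1$,

$$\eta^{-d}\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\,\sigma\Big(b+\eta\sum_{i\in S}L_i(x)\Big)=\sigma^{(d)}(b)\prod_iL_i(x)+O\big(\eta(1+|x|)^C\big).\tag{6}$$

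Indeed, the alternating sum annihilates the Taylor terms of degree less than $d$. By the growth assumption, the remainder of $\sigma(b+z)$ after degree $d$ is $O(|z|^{d+1}(1+|z|)^C)$ on the whole line. So $2^d$ nodes approximate a product of $d$ linear forms to any accuracy, both uniformly on a cube and in Gaussian mean square.

Let $W(f)$ be the least $N$ such that nets with $N$ hidden nodes approximate $f$ arbitrarily well, uniformly on the cube where all inputs lie in $[-1,1]$.

**THEOREM 5**

Let $D\ge2$ and $c\le n$, and consider polynomial maps $f:\mathbb R^n\to\mathbb R^c$ of degree at most $D$. Every such map satisfies

$$W(f^{\oplus m})\le2^{D+2}\,m^{1/D}\,cn^{D-1}\qquad\text{if }c\ge n_0(D,m),\tag{7}$$

$$W(f^{\oplus m})\le Cmn^{D-\kappa}\qquad\text{if }c=n\le m,\tag{8}$$

where $C$ and $\kappa>0$ depend only on $D$. The same widths suffice for approximation in Gaussian mean square. On the other hand, almost every such map satisfies

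$$W(f)\ge\frac{cn^{D-1}}{2\,D!}.\tag{9}$$

**PROOF**

Let $f^{\rm top}$ be the part of $f$ of degree $D$. By (6), its $m$ copies require at most $2^DP((f^{\rm top})^{\oplus m})$ nodes. The terms of lower degree, built separately for each copy and output, require at most $2^Dmcn^{D-2}+1$ further nodes. Theorem 3 now gives (7) and (8), in both senses of approximation.

For (9), fix a smooth function $\varphi$ of integral 1 with compact support in $(-1,1)^n$. To a continuous map $g$, assign the vector of forms of degree $D$

$$(\Lambda g)(y)=\frac{(-1)^D}{D!}\int g(x)\,(y\cdot\nabla)^D\varphi(x)\,dx.$$

The operator $\Lambda$ is continuous for uniform convergence on the cube, and integration by parts gives $\Lambda f=f^{\rm top}$. It sends $\sigma(w\cdot x+b)$ to a scalar multiple of $(w\cdot y)^D$. This follows from integration by parts when $\sigma$ is smooth, and then by approximation when $\sigma$ is continuous.

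Thus $W(f)\le N$ places $f^{\rm top}$ in the closure of the set of sums $\sum_{\nu\le N}a_\nu(w_\nu\cdot y)^D$, with $a_\nu\in\mathbb R^c$ and $w_\nu\in\mathbb R^n$. This closure has measure zero unless

$$N(n+c)\ge c\binom{n+D-1}{D}\ge\frac{cn^D}{D!}.$$

Since $c\le n$, inequality (9) follows. ■

It remains to treat nonpolynomial maps at a fixed accuracy. Let the inputs be independent standard Gaussian variables. Let $\mathcal F_n$ be the class of maps $f:\mathbb R^n\to\mathbb R^n$ whose components are square integrable, weakly differentiable, and satisfy $\mathbb E|\nabla f_k|^2\le1$. It contains every map with 1-Lipschitz components. Let $N_m(n,\varepsilon)$ be the least width that suffices, for every $f\in\mathcal F_n$, to compute $f^{\oplus m}$ with mean square error at most $\varepsilon^2$ in each output.

For the lower bound we use Warren's theorem in the form given in [14]. If $M\ge U\ge1$, then $M$ real polynomials of degree at most $d$ in $U$ variables take at most $(8edM/U)^U$ sign patterns in $\{-,0,+\}^M$. Its application to ridge functions follows Maiorov [15]. Our main result is the following.

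**THEOREM 6**

Let $D\ge2$ be an integer and let $1/(D+1)<\varepsilon^2<1/D$. There are constants $C$ and $\kappa>0$, depending only on $\varepsilon$, such that

$$C^{-1}n^D\le N_1(n,\varepsilon)\le Cn^D,$$

$$N_m(n,\varepsilon)\le C\,m^{1/D}\,N_1(n,\varepsilon)\qquad\text{for }n\ge n_0(D,m),$$

$$N_m(n,\varepsilon)\le C\,n^{-\kappa}\,m\,N_1(n,\varepsilon)\qquad\text{for }m\ge n.$$

**PROOF**

Expand $f_k=\sum_\alpha\hat f_{k\alpha}H_\alpha$ in orthonormal Hermite polynomials. Then

$$\sum_\alpha|\alpha|\,\hat f_{k\alpha}^2=\mathbb E|\nabla f_k|^2\le1.$$

Truncation after degree $D$ therefore leaves mean square error at most $1/(D+1)<\varepsilon^2$. The truncated map can be approximated to any accuracy with $O(n^D)$ nodes by (6), and its $m$ copies with the widths (7) and (8). All three assertions will follow once we prove $N_1\ge C^{-1}n^D$.

Put $h=\binom{n+D-1}{D}$, $v=nh$ and $\delta=1-D\varepsilon^2>0$. For each $\xi\in\{-1,1\}^v$, the map with components

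$$f_k=(Dh)^{-1/2}\sum_{|\alpha|=D}\xi_{k\alpha}H_\alpha$$

belongs to $\mathcal F_n$. Suppose that each of these maps is computed to the required accuracy by a net of width $N$. Then $N\ge1$, since $\mathbb Ef_k^2=1/D>\varepsilon^2$.

For a unit vector $u$, the Hermite component of degree $D$ of any square integrable function of $u\cdot x$ is a multiple of $\sum_{|\alpha|=D}\sqrt{D!/\alpha!}\,u^\alpha H_\alpha$. After multiplication by $\sqrt{Dh}$, the coefficients of degree $D$ of a net therefore have the form

$$y_{k\alpha}=\sqrt{D!/\alpha!}\,\sum_{\nu=1}^Na_{\nu k}\,u_\nu^\alpha.$$

These are polynomials of degree $D+1$ in $U=2nN$ real parameters.

By Bessel's inequality, the net for $\xi$ satisfies $|\xi-y|^2\le(1-\delta)v$. Clipping each coordinate of $y$ to $[-1,1]$ preserves this inequality. Expanding the square then shows that the clipped vector has inner product at least $\delta v/2$ with $\xi$. Round its coordinates down to multiples of $1/Q$, where $Q=\lceil4/\delta\rceil$. The resulting vector $y'\in[-1,1]^v$ satisfies

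$$\xi\cdot y'\ge\delta v/4.\tag{10}$$

The vector $y'$ is determined by the signs of the $2Qv$ polynomials $y_{k\alpha}-i/Q$, for integers $-Q<i\le Q$. If $U\ge v$, then $N\ge h/2$ and we are done. Otherwise, Warren's theorem allows at most $(16e(D+1)Qv/U)^U$ vectors $y'$.

By Hoeffding's inequality, each $y'$ satisfies (10) for a fraction at most $e^{-\delta^2v/32}$ of the vectors $\xi$. Since every $\xi$ must be accounted for,

$$\frac Uv\,\log\Big(16e(D+1)Q\,\frac vU\Big)\ge\frac{\delta^2}{32}.$$

The left side tends to zero with $U/v$. Hence $U/v=2N/h$ is bounded below by a positive constant depending only on $\varepsilon$. As $h\ge n^D/D!$, this proves $N_1(n,\varepsilon)\ge C^{-1}n^D$. ■
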